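\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\RZ}{\mathsf Z}
\newcommand{\RG}{\mathsf G}
\newcommand{\Rx}{\mathsf x}
\newcommand{\Rp}{\mathsf p}
\newcommand{\Rq}{\mathsf q}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\rank}{rank}

\title{The Complexity of the Secrecy Capacity with Nearly No Discussion Beyond Linear Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Mukherjee, Vippathalla and Zhou characterized the secrecy capacity at asymptotically zero discussion rate, and evaluated it in polynomial time for finite linear sources. We prove lower bounds on extending this evaluation to other sources specified by their generating maps. For two users with bilinear observations of $N$ uniform bits, it is PSPACE-complete to decide whether the capacity is $0$ or at least $(1-\epsilon)N$. For the same sources, the capacity with unlimited discussion can be estimated in randomized polynomial time. For three or more users who observe Boolean gates applied to uniform bits and constants, we classify every finite set of gates. Affine gates give a polynomial-time capacity. Non-affine sets of conjunctions alone, or of disjunctions alone, give an explicit maximal common function but a \#P-hard capacity. For all other sets, even deciding whether the capacity is positive is PSPACE-complete. Finally, for two integer linear observations of independent Poisson variables, approximating the G\'acs--K\"orner common information to within $1/8$ bit is EXPSPACE-hard.
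\end{abstract}

\begin{IEEEkeywords}
Multiterminal secret key agreement; G\'acs--K\"orner common information; finite linear source; bilinear source; computational complexity.
\end{IEEEkeywords}

\section{Introduction}

For two users and a wiretapper who only listens, the secret key agreement problem is solved at both extremes of the discussion rate. With unlimited discussion the capacity is the mutual information \cite{maurer,ac}. With no discussion it is the G\'acs--K\"orner common information \cite{gk}. For the multiterminal model of \cite{cn}, Chan, Mukherjee, Vippathalla and Zhou \cite{cmvz}, extending \cite{cmkz}, proved that discussion at asymptotically zero rate is no better than none. The capacity is then determined by the maximal common function of the active users.

If the source is given as a probability table, this function is found by computing connected components. For a large network the table is exponentially long, and the source is instead specified by the maps that generate it. The authors of \cite{cmvz} point out that an explicit expression is then difficult to give. They supply one for finite linear sources, where it suffices to intersect column spaces. For the subclass of hypergraphical sources, Chan \cite{chan} later computed the capacity at every total discussion rate in polynomial time. This leaves the question of how much nonlinearity an efficient evaluation can tolerate.

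The closest lower bounds that we know concern other quantities. Bruno and Vaccaro \cite{bv} showed that Wyner's common information is NP-hard to compute from a table. Dvir, Gutfreund, Rothblum and Vadhan \cite{dgrv} studied the entropy of a polynomial map of uniform bits, and showed that its approximation for cubic maps is complete for a subclass of statistical zero knowledge. Connectivity is PSPACE-complete for graphs described by circuits \cite{lb}, and has been classified for the solution graphs of Boolean constraints \cite{gkmp,schw}. Hardness is therefore to be expected when the observations are arbitrary circuits. Those results do not decide the question for sources close to linear, where every value of the underlying bits occurs and the users have no constraints with which to discard invalid ones. They also do not control the probabilities of the components, on which the capacity depends.

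In this work, we relax the finite linear source model in three ways. First, we let the coefficients of each of two users depend affinely on bits which that user observes. No polynomial-time estimate of the capacity is then appreciably better than a fixed guess, unless $\mathrm P=\mathrm{PSPACE}$. Second, we replace parities by an arbitrary finite set of Boolean gates and classify all such sets for three or more users. Every non-affine set makes the capacity \#P-hard at least. Third, we replace the finite field by the integers, with Poisson inputs, and obtain a lower bound that needs no complexity assumption.

Section~\ref{sec:problem} formulates the problem, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Problem formulation}
\label{sec:problem}

Each user $i$ in a finite set $V$ observes $n$ i.i.d.\ samples of the component $\RZ_i$ of a source $\RZ_V$. Random variables are in sans serif and logarithms are to base $2$. The users may randomize privately and discuss interactively in public. They must then recover a key $\mathsf K\in K$ with vanishing error probability, subject to $\log|K|-H(\mathsf K|\mathsf F)=o(n)$, where $\mathsf F$ is the discussion. We write $\CS(R)$ for the largest key rate achievable with total discussion rate at most $R$. All users are active and the wiretapper has no side information. Lower bounds for this case also apply to the more general model of \cite{cmvz}.

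The \emph{maximal common function} (m.c.f.) $\RG$ is a function of each $\RZ_i$ that determines every other such function. For finite alphabets, \cite[Theorem~1]{cmvz} gives
\begin{equation}
\CS(0)=\JGK(\RZ_V):=H(\RG). \label{eq:CS0}
\end{equation}
A \emph{finite linear source} has $\RZ_i=\Rx M_i$, with $\Rx$ a uniform vector over a finite field. By \cite[Theorem~2]{cmvz}, it has
\begin{equation}
\RG=\Rx M,\qquad \langle M\rangle=\bigcap_{i\in V}\langle M_i\rangle, \label{eq:linear}
\end{equation}
where $\langle\cdot\rangle$ denotes the column space.

All our sources have the form $\RZ_i=z_i(\Rx)$. Except in Theorem~\ref{thm:poisson}, $\Rx$ is uniform on $\{0,1\}^N$. The input to an algorithm is the description of the maps $z_i$. The \emph{equality problem} asks whether two given values of $\Rx$ yield the same value of $\RG$. Any efficiently computable expression for $\RG$, such as \eqref{eq:linear}, solves it.

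We call the task of distinguishing two cases PSPACE-complete if it can be done in polynomial space and every language in PSPACE reduces to it in polynomial time, with members mapped to one case and non-members to the other.

\section{Main results}
\label{sec:results}

We begin with two users, each of whom sees one part of $\Rx$ and a linear function of the other part.

\begin{definition}
A \emph{bilinear source} has $\Rx=(\Rp,\Rq)$ uniform on $\F^N$ and
\[
\RZ_1=\bigl(\Rq,\ \Rp M_1(\Rq)\bigr),\qquad \RZ_2=\bigl(\Rp,\ \Rq M_2(\Rp)\bigr),
\]
where the entries of the matrices $M_1$ and $M_2$ are affine functions over $\F$.
\end{definition}

Here $H(\RZ_1,\RZ_2)=N$. If the matrices are constant, the source is linear and $\CS(0)=\CS(\infty)$ \cite[Corollary~B1]{cmvz}. For affine entries the two extremes behave very differently.

\begin{theorem}
\label{thm:bilinear}
The following hold for bilinear sources.
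\begin{enumerate}
\item[(a)] $\CS(\infty)=\mathbb E\rank M_1(\Rq)+\mathbb E\rank M_2(\Rp)$. A randomized algorithm estimates this to within $\delta$, with probability at least $3/4$, in time polynomial in the input length and $1/\delta$.
\item[(b)] For every fixed $\epsilon\in(0,1)$, it is PSPACE-complete to distinguish
\[
\CS(0)=0\qquad\text{from}\qquad \CS(0)\ge(1-\epsilon)N.
\]
The equality problem is also PSPACE-complete.
\end{enumerate}
\end{theorem}

The guess $N/2$ is always within $N/2$ of $\CS(0)$. By (b), no polynomial-time algorithm guarantees an error of at most $(1/2-\epsilon)N$ unless $\mathrm P=\mathrm{PSPACE}$. The degree two of the observations is the smallest possible, by \eqref{eq:linear}. The proof is in Appendix~\ref{app:bilinear}.

We next ask which functions can take the place of parities.

\begin{definition}
Let $\cF$ be a finite set of Boolean functions. A \emph{gate} is a member of $\cF$ with each argument replaced by a bit of $\Rx$ or by a constant. In an \emph{$\cF$-source}, each $\RZ_i$ is a list of gates. Gates are not composed.
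\end{definition}

We call $\cF$ \emph{affine} if all its members are affine over $\F$. We call it \emph{conjunctive} if each member is the AND of a subset of its arguments, or the negation of such an AND. \emph{Disjunctive} sets are defined in the same way with OR. Complementing all bits of $\Rx$ exchanges the last two classes.

For conjunctive $\cF$, identify $\Rx$ with its set of ones. Let $\cT_i$ be the family of sets of bits whose ANDs, possibly negated, user $i$ observes. Let $\langle\cT_i\rangle$ be the family of all unions of members of $\cT_i$, including the empty set.

\begin{theorem}
\label{thm:gates}
Fix $\cF$, and let the number of users be any fixed $m\ge3$ or be part of the input. The following hold for $\cF$-sources.
\begin{enumerate}
\item[(i)] If $\cF$ is affine, then $\RG$ and $\CS(0)$ are computable in polynomial time.
\item[(ii)] If $\cF$ is conjunctive and not affine, then
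\begin{equation}
\RG=\text{the largest member of }\bigcap_{i\in V}\langle\cT_i\rangle\text{ contained in }\Rx. \label{eq:conj}
\end{equation}
In polynomial time one can evaluate $\RG$ and decide whether $\CS(0)>0$. However, computing $\CS(0)$ to within $2^{-N}$ is \#P-hard. The same holds, with $\Rx$ complemented, if $\cF$ is disjunctive and not affine.
\item[(iii)] For every other $\cF$ and every fixed $\epsilon\in(0,1)$, it is PSPACE-complete to distinguish $\CS(0)=0$ from $\CS(0)\ge N^{1-\epsilon}$. The equality problem is also PSPACE-complete.
\end{enumerate}
\end{theorem}

Part (i) is the result \eqref{eq:linear} of \cite{cmvz}. The other parts, proved in Appendix~\ref{app:gates}, locate its limit. Unless $\mathrm P=\mathrm{PSPACE}$, the only further gate sets with an efficiently computable m.c.f.\ are those covered by \eqref{eq:conj}, where unions play the role of linear combinations. Case (iii) includes the pair $\{\mathrm{XOR},\mathrm{AND}\}$, the single gate $x\wedge\neg y$, and the majority of three bits.

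The last result keeps the observations linear and changes the arithmetic. A \emph{Poisson linear source} has $\RZ_i=\Rx M_i$ over the integers, where the entries of $\Rx$ are independent Poisson variables with given positive rational means. Its alphabets are infinite, so \eqref{eq:CS0} is not available from \cite{cmvz}, and we state the result for $\JGK$ only.

\begin{theorem}
\label{thm:poisson}
For two-user Poisson linear sources with matrix entries in $\{0,1,-1\}$, computing $\JGK(\RZ_1,\RZ_2)$ to within $1/8$ is EXPSPACE-hard. In particular, it cannot be done in polynomial time or in polynomial space.
\end{theorem}

The proof, in Appendix~\ref{app:poisson}, is a reduction from the word problem studied by Mayr and Meyer \cite{mm}. The following small source illustrates the first two theorems.

\begin{example}
Let $\Rp$ and $\Rq$ be single bits, with $\RZ_1=(\Rq,\Rp\Rq)$ and $\RZ_2=(\Rp,\Rp\Rq)$. The source is bilinear and each matrix has expected rank $1/2$, so $\CS(\infty)=1$. It is also conjunctive, with
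\[
\langle\cT_1\rangle=\{\emptyset,\{q\},\{p,q\}\},\qquad
\langle\cT_2\rangle=\{\emptyset,\{p\},\{p,q\}\}.
\]
By \eqref{eq:conj}, $\RG$ is equivalent to $\Rp\Rq$, and so $\CS(0)=2-\frac34\log3\approx0.811$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Zero discussion rate is the regime in which the secrecy capacity has its most general characterization. Theorem~\ref{thm:bilinear} shows that it can nevertheless be the harder extreme to evaluate. The mutual information of a bilinear source is an average of quantities that can be computed at a single point. The m.c.f.\ depends on chains of points that the users alternately fail to distinguish, and such a chain can carry out an exponentially long computation.

Our bounds are worst-case statements about the limit of zero rate. They say nothing about $\CS(R)$ at a rate such as $R=1/N$. The classification of gate sets for exactly two users also remains open. The algorithms in Theorem~\ref{thm:gates} apply there, and Theorem~\ref{thm:bilinear} shows that two users can be hard, but our reductions for a general gate set use three.

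\appendices

\section{Preliminary lemmas}
\label{app:prelim}

Let $\Rx$ have full support on a countable set $\Omega$. A \emph{step of user $i$} is a passage from $x$ to a point $x'$ with $z_i(x')=z_i(x)$. Two points are in the same \emph{class} if a finite sequence of steps joins them. A function of $\Rx$ is common to all users exactly when no step changes it. Hence $\RG$ is the class of $\Rx$, which is the ergodic decomposition of \cite{gk}.

For bilinear sources and $\cF$-sources, a step can be recognized in polynomial time. By Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{savitch}, the equality problem is in PSPACE. Running through all $x$ then decides whether $\CS(0)=0$. Only the hardness in the completeness claims remains to be proved.

\begin{lemma}
\label{lem:realize}
Let $\pi$ map $\Omega$ onto the vertex set of a graph $\Gamma$. Suppose that
\begin{enumerate}
\item[(R1)] the two ends of every step are mapped into one component of $\Gamma$;
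\item[(R2)] every fibre of $\pi$ lies in one class;
\item[(R3)] every edge of $\Gamma$ is the image of a step.
\end{enumerate}
Then $\RG$ is, up to a bijection, the component containing $\pi(\Rx)$.
\end{lemma}

\begin{proof}
By (R1), each class is mapped into one component. By (R2) and (R3), the preimage of a component lies in one class.
\end{proof}

A \emph{rule} on $\{0,1\}^s$ is a triple $e=(T,\alpha,\beta)$, with $T\subseteq\{1,\dots,s\}$ and distinct $\alpha,\beta\in\{0,1\}^T$. It contributes an edge between any $y$ and $y'$ that agree outside $T$ and have $y_T=\alpha$ and $y'_T=\beta$. A list of rules thus defines a graph, possibly with parallel edges.

Suppose each rule has a \emph{mark} $\mu_e\in\F$, which its edges inherit. The list is \emph{balanced} if the marks sum to $0$ on every closed walk. Equivalently, there is a function $\phi:\{0,1\}^s\to\F$ with
\begin{equation}
\phi(0)=0,\qquad \phi(y)+\phi(y')=\mu_e\quad\text{on every edge $yy'$ of every rule $e$}. \label{eq:phi}
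\end{equation}

The next lemma stores the outcome of a computation in the marks while keeping the whole cube connected. The use of a clock and a restart to absorb invalid configurations is borrowed from \cite{gkmp}.

\begin{lemma}
\label{lem:machine}
For every language $\mathcal L$ in PSPACE, there is a polynomial-time map from strings $\xi$ to lists of marked rules such that the graph is always connected, and the list is unbalanced if and only if $\xi\in\mathcal L$.
\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine deciding $\mathcal L$, and encode its configurations on input $\xi$ by $b$-bit strings. Let $c_0$ be the initial configuration. Let $f$ be a circuit for the successor map that fixes halting configurations, with arbitrary values on invalid strings. Let $\mathrm{acc}$ be a circuit recognizing acceptance. The machine halts within $2^b-1$ steps. For a $b$-bit clock $t$ and a flag bit $g$, put
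\[
\Psi(c,t,g)=\begin{cases}(f(c),\,t+1,\,0),&t<2^b-1,\\ (c_0,\,0,\,\mathrm{acc}(c)),&t=2^b-1.\end{cases}
\]
Every orbit passes through $(f(c_0),1,0)$, so $\Psi$ has exactly one cycle. On that cycle, $g=1$ occurs once if $\xi\in\mathcal L$ and never otherwise.

Write a straight-line program that evaluates a circuit for $\Psi$ into scratch bits, one per gate, and then copies the outputs to $(c,t,g)$. Each instruction sets one bit to a function of at most two others, and each scratch bit is written before it is read. Append a \emph{test} instruction that reads $g$ and changes nothing. Pad with empty instructions to a length $2^r\ge2$.

Let $y$ consist of an $r$-bit instruction counter, the bits of $(c,t,g)$, and the scratch bits. Let $\Delta(y)$ be the result of executing the current instruction and increasing the counter modulo $2^r$. Introduce one rule for each counter value and each assignment to the at most three bits involved in that instruction. The graph then has exactly one edge $y\,\Delta(y)$ for each $y$. Give mark $1$ to the rule for the test with $g=1$, and mark $0$ to all others.

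Every orbit of $\Delta$ reaches counter value $0$. From then on, each pass through the program applies $\Psi$, and the whole state after a pass depends only on $(c,t,g)$ before it. Hence $\Delta$ has exactly one cycle, which makes one pass for each point on the cycle of $\Psi$. The graph is therefore connected. It has as many edges as vertices, so this is its only cycle. That cycle has one marked edge if $\xi\in\mathcal L$ and none otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:bilinear}}
\label{app:bilinear}

For two users, $\CS(\infty)=H(\RZ_1)+H(\RZ_2)-H(\RZ_1,\RZ_2)$ \cite{maurer,ac}. Here $H(\RZ_1)$ is the length of $\Rq$ plus $\mathbb E\rank M_1(\Rq)$, and similarly for $\RZ_2$. This gives the formula in (a). The sum of the two ranks lies in $[0,N]$, so by Chebyshev's inequality it suffices to average $\lceil N^2/\delta^2\rceil$ independent samples.

For (b), start from the marked rules on $\{0,1\}^s$ given by Lemma~\ref{lem:machine}. We first build a graph that is either connected or carries a large invariant, and then realize it by a source. Arithmetic on bits is over $\F$.

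\subsection{The graph}

Let $l=\lceil2/\epsilon\rceil$ and $k=2^d$, with $d$ chosen at the end. Extend the state $y$ to
\[
v=(y,j,w)\in\F^s\times\F^d\times\F^l,
\]
and write $j(v)$ and $w(v)$ for its last two parts. Keep the old rules, acting on $y$. For each bit of $(j,w)$, add a rule with mark $0$ that flips this bit when $y=0$. Number all the rules $1,\dots,\rho$.

Index the rows of $k\times l$ matrices by $\F^d$. Let $E(v)$ be the matrix with $w(v)$ in row $j(v)$ and zeros elsewhere. The graph $\Gamma$ has vertices $(v,W)$ with $W\in\F^{k\times l}$. For each edge $vv'$ of a rule $e$ and each $W$, it has an edge between
\begin{equation}
(v,W)\quad\text{and}\quad(v',\,W+\mu_eE(v)). \label{eq:lift}
\end{equation}
This is symmetric because $E(v)=E(v')$ when $\mu_e=1$. It is a voltage-graph construction in the sense of \cite{gross}.

Suppose the original list is unbalanced. From any vertex we can walk to $y=0$ and then set $(j,w)$ freely. A closed walk from $y=0$ with an odd number of marked edges adds $E(v)$ to $W$. The matrices $E(v)$ span $\F^{k\times l}$, so $\Gamma$ is connected.

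Suppose instead that the list is balanced, with $\phi$ as in \eqref{eq:phi}. Then
\begin{equation}
\Phi(v,W)=W+\phi(y)E(v) \label{eq:invariant}
\end{equation}
is constant on components. Indeed, an old rule adds $\mu_eE(v)$ to both terms, and a new rule keeps $W$ fixed and acts only where $\phi(y)=0$.

\subsection{The source}

The two parts of $x$ are
\[
p=(a,c,W),\qquad q=(v,u,\iota,\omega,\sigma_1,\dots,\sigma_\rho).
\]
Here $v,u\in\F^{s+d+l}$, $\iota\in\F^d$, $\omega\in\F^l$ and $\sigma_e\in\F$. The row vector $a$ has one bit $a_j$ for each $j\in\F^d$, and $c$ is specified below. Put
\[
a_*=\sum_ja_j,\qquad \sigma_0=1+\sigma_1+\dots+\sigma_\rho.
\]
At least one of $\sigma_0,\dots,\sigma_\rho$ always equals $1$. Any prescribed $\sigma_e$ can be made the only one that does, and we then say that $e$ is \emph{selected}.

For a rule $e=(T,\alpha,\beta)$, let $u_e$ equal $\alpha+\beta$ on $T$ and $0$ elsewhere. Let $\Lambda_e$ be the list of affine functions of $q$, one for each coordinate equation, whose vanishing expresses
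\begin{equation}
v_T=\alpha,\qquad u=u_e,\qquad \iota=j(v),\qquad \omega=\mu_e\,w(v). \label{eq:clause}
\end{equation}
Let $\Lambda_0$ express $u=0$ and $\omega=0$ in the same way. The vector $c$ has one bit $c_{e,\lambda}$ for each $0\le e\le\rho$ and $\lambda\in\Lambda_e$.

User 2 observes $p$ and $v+a_*u$. User 1 observes $q$ together with
\[
W+a^{\mathsf T}\omega,\qquad a_j\,(\iota+j)\ \text{ for all }j,\qquad a_*\lambda(q)+(1+\sigma_e)c_{e,\lambda}\ \text{ for all }e,\lambda.
\]
These expressions are linear in $p$ with coefficients affine in $q$. Likewise, $v+a_*u$ is linear in $q$ with coefficients affine in $p$. The source is therefore bilinear.

We apply Lemma~\ref{lem:realize} with
\[
\pi(p,q)=(v+a_*u,\ W),
\]
which maps $\Rx$ to a uniform vertex of $\Gamma$. A step of user 2 fixes $p$ and changes $q$ in any way that preserves $\pi$. A step of user 1 fixes $q$ and adds to $p$ any $(\hat a,\hat c,\hat W)$ satisfying
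\begin{equation}
\hat W=\hat a^{\mathsf T}\omega,\qquad \hat a_j=0\ \text{ for }j\ne\iota,\qquad \hat a_\iota\,\lambda(q)=(1+\sigma_e)\hat c_{e,\lambda}\ \text{ for all }e,\lambda. \label{eq:kernel}
\end{equation}

\emph{(R1).} Only steps of user 1 need to be checked. If $\hat a_\iota=0$, then $\pi$ is unchanged. Otherwise $a_*$ flips, and $\omega$ is added to row $\iota$ of $W$. Choose $e$ with $\sigma_e=1$. By \eqref{eq:kernel}, all functions in $\Lambda_e$ vanish at $q$. If $e=0$, then $\pi$ is again unchanged. If $e\ge1$, then by \eqref{eq:clause} the first part of $\pi$ moves between $v$ and $v+u_e$, and $W$ changes by $\mu_eE(v)$. This is an edge \eqref{eq:lift}.

\emph{(R2).} A step of user 2 can select any $e$, after which a step of user 1 can change the bits $c_{e,\lambda}$ freely. So $c$ can be changed at will within a class, with everything else fixed.

Next, suppose $e$ is selected and $\Lambda_e$ vanishes at $q$. Then \eqref{eq:kernel} has a solution with $\hat a_\iota=1$, obtained by taking $\hat c_{e',\lambda}=\lambda(q)$ for all $e'$ and $\lambda$. Call this step \emph{firing $e$}.

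From any point, a step of user 2 reaches $u=0$ and $\omega=0$, with $0$ selected and $\iota$ arbitrary. Firing $0$ then flips $a_\iota$ and preserves $\pi$. In this way we can make $a=0$, and then $c=0$. Two points in one fibre that have $a=0$ and $c=0$ differ by a step of user 2.

\emph{(R3).} Given an edge \eqref{eq:lift}, name its ends so that $v_T=\alpha$. Take $a=0$, choose $q$ to satisfy \eqref{eq:clause} with $e$ selected, and fire $e$.

By Lemma~\ref{lem:realize} and \eqref{eq:CS0}, $\CS(0)=0$ if $\xi\in\mathcal L$. If $\xi\notin\mathcal L$, then $\Phi(\pi(\Rx))$ is a common function that is uniform on $\F^{k\times l}$, and so $\CS(0)\ge kl$.

The number of bits is $N=kl+k+N_0$, where $N_0$ is the total length of $c$ and $q$. For fixed $l$, $N_0$ is bounded by a polynomial in $|\xi|$ and $d$. Take the least $d\ge1$ with $2^d\ge N_0$. Then $d=O(\log|\xi|)$, so the construction takes polynomial time, and
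\[
\frac{kl}{N}\ge\frac l{l+2}\ge1-\epsilon.
\]
Finally, fix $W\ne0$ and two points with images $(0,0)$ and $(0,W)$. By \eqref{eq:invariant}, they lie in one class exactly when $\xi\in\mathcal L$. This proves the hardness of the equality problem.\qed

\section{Proof of Theorem~\ref{thm:gates}}
\label{app:gates}

If $\cF$ is affine, the source is a finite linear source up to bijections, and (i) follows from \eqref{eq:CS0} and \eqref{eq:linear}. Duplicating a user does not change $\RG$, so it suffices to prove the lower bounds for three users. Note also that a non-constant gate lets a user observe any single bit, by fixing the other arguments suitably.

\subsection{Conjunctive gates}

Let $\kappa_i(x)$ be the union of the members of $\cT_i$ contained in $x$. It is determined by $z_i(x)$, and passing from $x$ to $\kappa_i(x)$ is a step of user $i$. Let $\kappa(x)$ be the set described in \eqref{eq:conj}. It exists because $\bigcap_i\langle\cT_i\rangle$ contains $\emptyset$ and is closed under unions.

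From $\kappa(x)\subseteq\kappa_i(x)\subseteq x$ we get $\kappa(\kappa_i(x))=\kappa(x)$, so $\kappa$ is a common function. Now apply the maps $\kappa_i$ as long as one of them shrinks the current set. After at most $N$ such applications we reach a set $x'\in\bigcap_i\langle\cT_i\rangle$, and $x'=\kappa(x')=\kappa(x)$. Thus $\kappa(x)$ lies in the class of $x$ and is computable in polynomial time. This proves \eqref{eq:conj}. Since $\kappa$ is monotone, $\CS(0)>0$ exactly when $\kappa(\{1,\dots,N\})\ne\emptyset$.

For hardness, we reduce from counting the independent sets of a graph. This is the \#P-complete problem of counting solutions of a monotone 2-CNF formula \cite{valiant}. Take a graph with $\nu$ vertices, at least one edge, and $I$ independent sets. Replace each edge by $\nu+2$ parallel copies, and call the resulting edge set $\mathcal E$.

Use one bit $y_u$ for each vertex $u$, one bit $t_e$ for each $e\in\mathcal E$, and one further bit $b$. Name the ends of $e$ as $u(e)$ and $v(e)$. Since $\cF$ is not affine, the AND of two bits can be observed. Set
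\[
z_1=\bigl(y,b,(t_ey_{u(e)})_e\bigr),\qquad z_2=\bigl(y,b,(t_ey_{v(e)})_e\bigr),\qquad z_3=\bigl(y,t,(b\,t_e)_e\bigr).
\]
Applying $\kappa_1,\kappa_2,\kappa_3$ in this order gives
\[
\Bigl(y,\ t',\ b\wedge\bigvee_et'_e\Bigr),\qquad t'_e=t_e\,y_{u(e)}y_{v(e)}.
\]
All three maps fix this point, so it is $\kappa(x)$. Let $\gamma(y)$ be the number of edges of $\mathcal E$ with both ends in $y$. By the chain rule,
\[
\CS(0)=\nu+\frac{|\mathcal E|}4+1-\mathbb E\,2^{-\gamma(\mathsf y)}.
\]
We have $\gamma(y)=0$ on independent sets and $\gamma(y)\ge\nu+2$ elsewhere, so
\[
I\le2^\nu\,\mathbb E\,2^{-\gamma(\mathsf y)}\le I+\tfrac14.
\]
Since $N\ge\nu+3$, an estimate of $\CS(0)$ to within $2^{-N}$ determines $I$. The disjunctive case follows by complementing $\Rx$. This proves (ii).

\subsection{The remaining gate sets}

A \emph{face} of a Boolean function is obtained by fixing all but two of its arguments. Up to negating the output and exchanging the two arguments, every face is a constant, a single variable, XOR, AND, OR, or $x\wedge\neg y$.

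\begin{lemma}
\label{lem:faces}
Suppose $\cF$ is not affine, conjunctive or disjunctive. After possibly complementing all arguments of all its members, one of the following holds.
\begin{enumerate}
\item[(A)] Its faces include AND, and also include OR or XOR.
\item[(B)] Its faces include $x\wedge\neg y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\partial_ig=g|_{x_i=1}-g|_{x_i=0}$. If every face of $g$ is a constant, a variable or XOR, then each $\partial_ig$ is constant modulo $2$, and $g$ is affine.

Suppose every face of $g$ is a constant, a variable or AND. Negate $g$ if necessary so that it equals $1$ at the all-ones point. On each such face, a nonzero value of $\partial_ig$ is preserved when the other argument is raised from $0$ to $1$. So every nonzero value of $\partial_ig$ equals its value at the all-ones point, and is therefore $1$. It follows that $g$ is monotone. Moreover, if $g$ depends on $x_i$, then $g$ vanishes at the point whose only zero is $x_i$, and hence wherever $x_i=0$. Thus $g$ is the AND of the arguments on which it depends.

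Now assume (B) fails. Since $\cF$ is not affine, it has an AND or an OR face. After complementing the arguments if needed, it has an AND face. Since it is not conjunctive, it also has an OR or XOR face.
\end{proof}

\subsection{Realizing arbitrary rules with three users}

\begin{lemma}
\label{lem:three}
Let $\cF$ be as in Lemma~\ref{lem:faces}. From any list of rules on $\{0,1\}^s$, one can construct in polynomial time a three-user $\cF$-source and a surjective affine map $\pi:\F^N\to\F^s$ that satisfy (R1)--(R3) for the graph of the rules.
\end{lemma}

The construction treats ones as tokens, as in a Petri net. Each bit of the state is the parity of a pool of bits. Two users move tokens within the pools, and the third applies the rules. Every value of $x$ then encodes a valid state.

\begin{proof}
Each bit will be declared \emph{left} or \emph{right}. In case (B), we describe the source in coordinates in which the right bits are complemented. This preserves the uniform distribution. In these coordinates the gate $x\wedge\neg y$ provides the AND and the OR of a left bit with a right bit, up to negation. It also provides $x_u\wedge\neg x_v$ for two left bits.

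In both cases, a user can therefore observe single bits, the AND of a left and a right bit, and the integer sum of a left and a right bit. The sum is equivalent to the pair (AND, OR) and also to the pair (AND, XOR). In case (A), the AND of any two bits is available.

\emph{The bits.} Let $h$ be the number of rules plus two. For each $j\le s$, take a \emph{pool} $B_j$ of $2h$ bits in a row, alternately left and right. Let $\pi_j(x)$ be the parity of $x$ on $B_j$.

We choose pairwise disjoint \emph{blocks} $L_e\cup R_e$, where $L_e$ consists of left bits and $R_e$ of right bits.
\begin{itemize}
\item Each rule $e=(T,\alpha,\beta)$ has a block. The set $L_e$ contains one bit of $B_j$ for each $j\in T$ with $\alpha_j=1$. The set $R_e$ contains one bit of $B_j$ for each $j\in T$ with $\beta_j=1$. All other bits of $\bigcup_{j\in T}B_j$ are the \emph{guards} of $e$.
\item Each pool has a \emph{cancellation} block $e$, in which $L_e$ contains two bits of that pool and $R_e$ contains no pool bit. It has no guards.
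\end{itemize}
In addition, every block receives two new \emph{spare} bits, $f_e\in L_e$ and $g_e\in R_e$, which lie in no pool. In case (B), there is also a new left bit $\sigma_e$ for every block, lying in no pool or block.

\emph{The observations.} In each pool, user 1 observes the integer sums of positions $(1,2),(3,4),\dots,(2h-1,2h)$. User 2 observes the sums of positions $(2,3),\dots,(2h-2,2h-1)$, and the bits in positions $1$ and $2h$. Their steps preserve the number of ones in each pool. Their steps also include all adjacent transpositions within a pool and all changes to the bits outside the pools. Together they can thus rearrange each pool, and set the remaining bits, at will.

User 3 observes the following.
\begin{enumerate}
\item[(O1)] Every bit that lies in no block.
\item[(O2)] The integer sum $x_u+x_v$, for every block $e$ and all $u\in L_e$, $v\in R_e$.
\item[(O3)] For every block $e$ and every guard $v$ of $e$, the AND of $v$ with the spare bit of $e$ on the side opposite to $v$.
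\item[(O4)] In case (A), the AND of any two spare bits from different blocks. In case (B), $f_e\wedge\neg\sigma_e$ for all $e$, and $g_e\wedge\sigma_{e'}$ for all $e'\ne e$.
\end{enumerate}
All these observations are available by the first two paragraphs.

\emph{(R1).} Steps of users 1 and 2 preserve $\pi$. Consider a step of user 3. By (O1), only blocks can change. Both $L_e$ and $R_e$ are nonempty, so by (O2) a block that changes must \emph{flip}. That is, it passes between the state with ones exactly on $L_e$ and the state with ones exactly on $R_e$.

At most one block flips. In case (A), two flipping blocks would each have a spare bit going from $1$ to $0$, and their AND would change. In case (B), the bits $\sigma$ are fixed by (O1), and (O4) lets block $e$ flip only if $\sigma_e=1$ and all other $\sigma_{e'}=0$.

If a cancellation block flips, $\pi$ is unchanged. Suppose the block of a rule $(T,\alpha,\beta)$ flips. Both its spare bits change while its guards do not, so (O3) forces all its guards to be $0$. Hence $\pi_T$ passes between $\alpha$ and $\beta$, and the other pools are untouched. This is an edge of the rule.

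\emph{(R2) and (R3).} Suppose the pool bits of a block $e$ are $1$ on $L_e$ and $0$ on $R_e$, and its guards are $0$. By a step of user 1, set $f_e=1$ and all other spare bits to $0$. In case (B), also make $\sigma_e$ the only nonzero bit of $\sigma$. Flipping $e$ is now a step of user 3. Indeed, (O1) and (O2) are unchanged, and every gate in (O3) and (O4) equals $0$ both before and after.

If a pool has at least two ones, we can move two of them onto its cancellation block and flip that block. So every $x$ is in the class of a point where each $B_j$ has exactly $\pi_j(x)$ ones. Any two such points are joined by steps of users 1 and 2, which proves (R2). If $\pi_T=\alpha$ at such a point, move the ones in the pools of $T$ onto $L_e$ and flip $e$. This proves (R3).
\end{proof}

To prove (iii), take the marked rules of Lemma~\ref{lem:machine} and add one bit $b$ to the state. Keep the rules with mark $0$. Replace each rule with mark $1$ by two rules that also flip $b$, one for each initial value of $b$.

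If $\xi\in\mathcal L$, a closed walk with an odd number of marked edges flips $b$, so the new graph is connected. Otherwise its components are the two level sets of $b+\phi(y)$, which have equal size. The map $\pi$ of Lemma~\ref{lem:three} sends $\Rx$ to a uniform vertex. By Lemma~\ref{lem:realize}, the resulting source has $\CS(0)=0$ in the first case and $\CS(0)=1$ in the second. Points with images $(0,0)$ and $(0,1)$ lie in one class only in the first case, which gives the hardness of the equality problem.

Let this source have $N_0$ bits, and give the users $K=N_0^{\lceil1/\epsilon\rceil}$ independent copies of it. A step may change one copy alone, so the classes are products of classes. The capacity is then $0$ or $K$, and $K\ge(KN_0)^{1-\epsilon}=N^{1-\epsilon}$.\qed

\section{Proof of Theorem~\ref{thm:poisson}}
\label{app:poisson}

The word problem for commutative monoids takes finitely many generators, finitely many relations between words, and two words $w_1,w_2$. It asks whether $w_1=w_2$ in the commutative monoid so presented. This problem is EXPSPACE-complete \cite{mm}. We may assume that words are written letter by letter, since binary exponents can be removed by adding generators for repeated squares.

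Add generators $\tau,s_1,s_2$ and the relations $s_1=\tau w_1$ and $s_2=\tau w_2$. The new monoid is the direct product of the old one with the free monoid on $\tau$. Thus $s_1=s_2$ if and only if $w_1=w_2$, and the element $s_1^is_2^j$ always determines $i+j$.

Give $x$ one \emph{home} coordinate for each generator, and one coordinate for each occurrence of a letter in a relation. Let $N$ be the number of coordinates. For an occurrence $u$, put $\theta_u=-1$ or $+1$ according to whether it is on the left or the right of its relation. Let $\pi(x)$ list, for each generator, the sum of all coordinates belonging to it. We regard $\pi(x)$ as a commutative word.

User 1 observes $\pi(x)$. User 2 observes the home coordinates, and $\theta_ux_u-\theta_vx_v$ for all distinct occurrences $u,v$ in the same relation. Let $\Gamma$ join two words when one application of a relation turns one into the other.

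Condition (R2) holds because of user 1. A step of user 2 adds an integer multiple of $\theta$ to the coordinates of each relation. It can be split into additions of $\pm\theta$ on one relation at a time, and the coordinates stay nonnegative because each changes monotonically. Each such addition applies that relation to $\pi(x)$, which gives (R1). For (R3), put one unit on each occurrence of the side to be replaced, and put the rest of the word on the home coordinates. By Lemma~\ref{lem:realize}, $\RG$ is the monoid element represented by $\pi(\Rx)$.

Let the home coordinates $\Rx_1,\Rx_2$ of $s_1,s_2$ have mean $1/2$. Let all other coordinates, collected in $\Rx'$, have mean $\eta/N^2$. Write $\RG_0$ for the element $s_1^{\Rx_1}s_2^{\Rx_2}$. The pair $(\RG_0,\Rx')$ determines $\RG$, and $\RG=\RG_0$ when $\Rx'=0$. Since $\Rx'$ is independent of $\RG_0$,
\[
\Pr\{\Rx'=0\}\,H(\RG_0)\le H(\RG)\le H(\RG_0)+H(\Rx').
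\]
A Poisson variable with mean $\lambda\le1$ has entropy $O(\sqrt\lambda)$, so $H(\Rx')=O(\sqrt\eta)$. Also $\Pr\{\Rx'\ne0\}\le\eta$, and $H(\RG_0)\le H(\Rx_1,\Rx_2)$, which is an absolute constant. A sufficiently small fixed rational $\eta>0$ therefore ensures $|H(\RG)-H(\RG_0)|\le1/20$.

Let $h_0$ be the entropy of $\Rx_1+\Rx_2$, a Poisson variable with mean $1$. If $w_1=w_2$, then $H(\RG_0)=h_0$. Otherwise $\RG_0$ determines $\Rx_1+\Rx_2$ and also separates $(1,0)$ from $(0,1)$, so $H(\RG_0)\ge h_0+\mathrm e^{-1}$. Since $\mathrm e^{-1}-1/10>1/4$, an estimate of $H(\RG)$ to within $1/8$ decides the word problem. The last assertion of the theorem follows because $\mathrm{PSPACE}\ne\mathrm{EXPSPACE}$ by the space hierarchy theorem.\qed

\end{document}
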